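# Expansive Coalgebraic Shortest Paths Need Only Linearly Many Queries, Except on Very Sparse Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coalgebraic shortest path problem (CSPP) covers shortest paths, widest paths, shortest trees and several two-player games. When its modality is monotone and expansive, a Dijkstra algorithm solves it with $O(m+n\log n)$ evaluations and comparisons, where $n$ is the number of states and $m\ge n$ is the size of the system. We show that
$$O\bigl(m+n\log\log n\cdot\log(2+m/n)\bigr)$$
evaluations and comparisons suffice in expectation, for a randomized algorithm that never errs. The bound is $O(m)$, and hence optimal, whenever $m\ge n\log\log n\log\log\log n$. It is $O(n\log\log n)$ when $m=O(n)$. It also improves the known bounds on comparisons and additions for classical directed shortest paths. The result concerns query complexity only: the algorithm depends on the unweighted shape of the system, and its work between queries is not bounded.

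## 1 Introduction

Dijkstra's algorithm [3] finds shortest paths with nonnegative weights in $O(m+n\log n)$ operations [7]. The same method works for many other optimization problems. Sanada, Montacute, Phalakarn and Hasuo [14] collect them in the *coalgebraic shortest path problem* (CSPP). They show that their coalgebraic Dijkstra algorithm is correct exactly when the transition modality is *expansive*, meaning that it never returns less than one of its arguments.

That algorithm handles weights in only two ways: it evaluates the modality on a transition, and it compares two results. We call both operations *queries*. The term $n\log n$ pays for freezing the states in sorted order, although the problem does not ask for that order. For classical shortest paths, sorting is now known to be avoidable [4]. However, no bound in the first four rows of Table 1 is linear when $m=o(n\log n)$.

This leads to three questions.

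1. How many queries does an expansive CSPP need?
2. Does a saving over Dijkstra's algorithm require arithmetic on weights, or transitions with a single successor?
3. If the sorted order is not needed, what must an algorithm learn?

We settle the first question up to a constant factor for all but very sparse systems, and up to a factor $O(\log\log n)$ for the rest. The answer to the second is no, since one algorithm serves every expansive modality. For the third, it is enough to learn where small *closed* sets of states are, on which Dijkstra's algorithm can be run in isolation.

**Table 1.** Bounds for directed systems. The first four rows bound running time. The last bounds only the expected number of queries.

| Source | Problem | Bound |
|---|---|---|
| [3, 7, 12, 14] | expansive CSPP | $O(m+n\log n)$ |
| [4] | shortest paths | $O(m\log^{2/3}n)$ |
| [5] | shortest paths | $O(m\sqrt{\log n}+\sqrt{mn\log n\log\log n})$ |
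| [10] | shortest paths, $m=O(n)$ | $O(n\sqrt{\log n}\,(\log\log n)^{1/4})$ |
| Thm. 3.2 | monotone expansive CSPP | $O(m+n\log\log n\cdot\log(2+m/n))$ |

Our contributions are the following.

1. We prove the bound in the last row of Table 1 (Thm. 3.2). We allow randomization and free computation on the unweighted system.
2. We give a *Bayesian Dijkstra algorithm* (§4), which attains the bound on average under any known, finitely supported distribution of inputs. The minimax theorem then gives the worst-case bound.
3. We bound the information that this algorithm receives (§4.2). If surprising answers lie close together in the graph, they can be compressed, so this is rare. If they do not, they either expose a closed set or can be charged to nearby unfinished states.

**Related work.** Knuth [12] extended Dijkstra's algorithm to monotone functions that dominate their arguments, which is the class studied here. Haeupler et al. [11] showed that Dijkstra's algorithm is universally optimal if the sorted order must be reported. Duan et al. [4, 5] avoid sorting by a recursion on upper bounds in which calls may stop early. Their method has been refined [10] and extended to hyperpaths [16]. The outer recursion of our algorithm is modeled on theirs.

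For undirected graphs, Gholami, Hajiaghayi and Mittal [8] obtain time $O(m+n\log^{(k)}n)$ for each fixed $k$. Comparisons and additions have been counted separately from running time by Pettie [13] for all-pairs distances, and by Cai [2] for programs specialized to one graph. We know of no earlier query bound for directed single-source shortest paths below those of Table 1.

We also borrow three techniques. Choosing a comparison by a weighted median goes back to Fredman [6]. The passage from distributions to the worst case is Yao's principle [15]. Our clustering of surprises is adapted from algorithms for Steiner trees [1, 9].

**Organization of the paper.** In §2 we recall the CSPP and describe local searches. In §3 we define the query model, state the main theorem and give two reductions. In §4 we present and analyze the algorithm. The proofs are in the appendices.

**Notations.** Logarithms are binary and $\lambda=\log\log n$. We write $H$ for entropy, $I$ for mutual information and $h$ for the binary entropy function. We assume that $n$ exceeds a suitable absolute constant.

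## 2 Preliminaries

### 2.1 Skeletons and instances

In [14], a system is a coalgebra $\gamma\colon X\to\mathbb B\times\mathcal P_{\rm fin}(GX)$, where $G$ has a non-empty finite support $\theta$. It marks some states as targets and gives each state finitely many transitions $a\in GX$. A modality $\sigma\colon G\Omega\to\Omega$ turns each transition into a function $f_a(u)=\sigma(Gu(a))$ of a valuation $u\in\Omega^X$. We keep only the following data.

**Definition 2.1 (skeleton, instance).** A *skeleton* consists of a set $X$ of $n$ states, a set of targets, and finitely many transitions for each state. Each transition $a$ has a non-empty support $\theta(a)\subseteq X$. The *size* of the skeleton is $m=\sum_a|\theta(a)|$, and we assume $m\ge n$.

An *instance* consists of a complete total order $(\Omega,\sqsubseteq)$, a final weight $\xi\in\Omega$, and monotone functions $f_a\colon\Omega^X\to\Omega$, where $f_a$ depends only on the coordinates in $\theta(a)$.

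The instance is *expansive* if $u(y)\sqsubseteq f_a(u)$ for all $y\in\theta(a)$. This is required only for valuations $u$ whose values can be generated from $\xi$ and $\top$ by the functions $f_a$.

The Bellman operator $\Phi$ sets $\Phi(u)(x)$ to the least $f_a(u)$ over the transitions $a$ of $x$, with $\xi$ as a further option when $x$ is a target. The CSPP asks for the greatest fixed point $v=\nu\Phi$.

Every expansive transition modality of [14] gives expansive instances. We use only monotonicity, not the preservation of infima assumed there.

**Lemma 2.2 (normalization).** In proving Thm. 3.2, we may assume that every state lies in at most $d$ supports, where $3\le d=O(m/n)$ and $d=O(\log n)$.

Two states are *adjacent* if one lies in the support of a transition of the other.

### 2.2 Labels and local searches

We maintain two valuations: the *labels* $\ell$ and the *published values* $\pi$. Initially $\pi=\top$, and $\ell(x)$ is $\xi$ for targets and $\top$ otherwise.

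To *scan* $x$, we set $\pi(x)\leftarrow\ell(x)$ and evaluate $f_a(\pi)$ for each transition $a$ with $x\in\theta(a)$. If $a$ belongs to $z$ and $f_a(\pi)\sqsubset\ell(z)$, this value becomes a new label of $z$. A state $x$ is

- *pending* if $\ell(x)\sqsubset\pi(x)$,
- *ripe* if it is pending and $\ell(x)=v(x)$,
- *finished* if $\pi(x)=v(x)$.

An algorithm knows which states are pending. In general it does not know which are ripe or finished.

We order labels by value and break ties by age, with older labels first. A *bound* $B$ is either $\top$ or a label that has already been created. A state is *below $B$* if it is pending and its label precedes $B$. Let $V(B)$ consist of the states below $B$, together with the unfinished states $x$ for which $v(x)$ is strictly less than the value of $B$.

**Lemma 2.3.**

1. Every ripe state in $V(B)$ is below $B$.
2. Every $x\in V(B)$ is connected, through adjacent states of $V(B)$, to a ripe state $z\in V(B)$ with $v(z)\sqsubseteq v(x)$.
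3. Scans change $V(B)$ only by removing states that become finished. If $B'\le B$, then $V(B')\subseteq V(B)$.

In particular, $\pi=v$ as soon as no state is pending.

The procedure $\textsc{Search}(Q,B,k)$ is Dijkstra's algorithm started from a set $Q$ of states. It puts the states of $Q$ that are below $B$ into a Fibonacci heap. Then, at most $k$ times and while the heap is non-empty, it extracts the minimum and scans it. Each state that receives a label below $B$ is inserted or has its key decreased.

**Definition 2.4 (closed set).** A set $Q$ is *closed for $B$* if it contains every ripe state of every connected component of $V(B)$ that it meets.

**Lemma 2.5.** If $Q$ is closed for $B$, every scan of $\textsc{Search}(Q,B,k)$ finishes a state. The search either makes $k$ scans or finishes all components that meet $Q$.

For any $Q$ and any $k=\log^{O(1)}n$, a search that makes $k'$ scans uses $O(|Q|+k'(d+\lambda))$ queries.

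## 3 The query complexity of the CSPP

### 3.1 The model and the main theorem

**Definition 3.1 (query algorithm).** A *query algorithm* is specific to a skeleton. It holds opaque weights, initially $\xi$ and $\top$. In one query, it evaluates some $f_a$ on weights that it holds, or makes a three-way comparison of two such weights. All other computation, including coin flips, is free. It returns one held weight for each state.

**Theorem 3.2 (main theorem).** For every skeleton with $n$ states and size $m\ge n$, there is a randomized query algorithm that returns $\nu\Phi$ on every expansive instance. On each such instance, its expected number of queries is
$$O\bigl(m+n\log\log n\cdot\log(2+m/n)\bigr).$$
The implied constant is absolute.

**Example 3.3 (shortest paths).** For $f_a(u)=w_a+u(y)$ with real $w_a\ge0$, an evaluation is one addition. So each directed graph has a randomized program for single-source distances whose expected number of comparisons and additions satisfies the bound of Thm. 3.2.

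The term $m$ is necessary. Suppose that every edge leads from a non-target to a target and has positive weight. Every edge must then be evaluated, because lowering an unevaluated weight to $0$ would change the solution without changing any answer.

**Example 3.4 (other instances).** The theorem applies equally to widest paths, most reliable paths, paths with interest rates, shortest binary trees and undiscounted dynamic games, as defined in [14, Table 1].

### 3.2 Priors and tests

A *prior* is a finitely supported distribution on the expansive instances of a skeleton.

**Lemma 3.5 (priors).** Suppose that for each prior there is a query algorithm that

- never returns a wrong answer on any expansive instance, and
- under that prior, makes at most $b$ queries in expectation and gives up with probability at most $1/4$.

Then some query algorithm solves every expansive instance with at most $8b$ queries in expectation.

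It is convenient to allow one more operation. A *test* asks whether a pending state is below a bound, and a positive answer is a *hit*. Our algorithm will make far more tests than we can afford as comparisons. The next lemma says that we need to pay only for their information.

**Lemma 3.6 (simulation of tests).** Fix a prior. Consider an algorithm that makes $q$ queries, creates $N$ labels and obtains $c$ hits in tests against at most $M\le n$ bounds. Let $H_0$ be the entropy of all its answers, to both queries and tests, conditioned on its random choices. Then it can be simulated without tests, with an expected number of queries
$$O\bigl(\mathbb E[q+N+c]+H_0+M\log n\bigr).$$

## 4 The Bayesian Dijkstra algorithm for the CSPP

Fix a prior. The *transcript* consists of the answers and random choices seen so far, and $\Pr$ denotes probability conditioned on it. Put
$$F(B)=\{x:\Pr[x\text{ is below }B]>1/4\}.$$
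Let $K=\lceil\log n\rceil^3$, and let $L\le\log n$ be the least integer with $L\ge3$ and $K^L\ge n$. Let $\kappa$ be a sufficiently large constant multiple of $\lceil\log n\rceil$.

The algorithm runs $\textsc{Solve}(L,\top)$ and returns $\pi$ if no state is pending. It gives up if it aborts or sees an answer of probability zero.

**Algorithm 1.**

```
Clean(B):
  while one of these rules applies (ties broken in a fixed way):
    (a) if 0 < Pr[x is below B] ≤ 1/4 for some state x:
          test x against B
    (b) if Pr[Q is closed for B] ≥ 7/8 for some Q ⊆ F(B), 1 ≤ |Q| ≤ K:
          Search(Q, B, |Q|)

Solve(j, B):
  Clean(B)
  if j = 3:
      Search(F(B), B, K^4)
      succeed if the heap is empty, and fail otherwise
  repeat
      sample each pending state with probability κ / K^(j-1)
      test the sampled states against B
      B' ← the (κ+1)-th smallest label among the hits,
            or B if there are at most κ hits
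      Solve(j-1, B')
      if it succeeded and B' = B: succeed
      if it succeeded with credit less than K^(j-1) / 2: abort
  until the credits of the children sum to at least K^(j+1)
  fail
```

The *credit* of a call counts states that it is known to have finished.

- For a successful call, it is the number of distinct states scanned during the call.
- For a failed call of level $3$, it is $K^4$.
- For any other failed call, it is the sum of the credits of its children.

The analysis uses two facts that hold when $\textsc{Clean}(B)$ ends. Almost surely, every state below $B$ lies in $F(B)$. Also, every non-empty $Q\subseteq F(B)$ with $|Q|\le K$ fails to be closed with probability more than $1/8$.

### 4.1 Correctness

For a call $k$ of $\textsc{Solve}$, write $B_k$ for its bound, $V_k$ for $V(B_k)$ at its start, and $F_k$ for $F(B_k)$ at the end of its $\textsc{Clean}$. A call of level $j$ is *good* if $|V_k|<K^{j+1}$, and *bad* otherwise.

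**Lemma 4.1.** The algorithm terminates almost surely and aborts with probability $o(1)$. Unless it aborts, each good call finishes all of $V_k$, and the result is $v$. There are at most $M=O(n/K^3)$ calls. Moreover, the following bounds hold in expectation.

1. There are $S\le9n$ scans, $N=O(m)$ labels and $O(m+n\lambda)$ queries.
2. $\sum_k|F_k|=O(m\log n)$, and rule (a) makes $O(mK^3)$ tests.
3. Rule (a) obtains $O(n/\log n)$ hits in bad calls.
4. The tests of sampled states obtain $O(m/\log n)$ hits.

### 4.2 Complexity

It remains to bound the entropy of the answers to rule (a). Put $\Lambda=3\log K=O(\lambda)$. Give a hit of conditional probability $p\le1/4$ the *weight* $\min\{\log(1/p),\Lambda\}$, which is at least $2$. Let $W$ be the total weight of the hits of rule (a).

**Lemma 4.2.** The entropy of all answers, conditioned on the random choices, is $O(m+n\lambda+\mathbb E W)$.

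The following bookkeeping belongs to the analysis only. It is determined by the transcript.

*Distances.* We use a graph $\Gamma$ with at most $3n$ vertices and degree at most $d+2$. To obtain it, replace each state by a path and spread its adjacencies along that path, at most $d$ per vertex. Identify each state with the first vertex of its path. Put $D=\log(d+2)$ and $\beta=C_0D$, where $C_0$ is an absolute constant fixed in Appendix C.

*Marks.* Each state has an account. When a $\textsc{Clean}$ ends, consider each hit of its rule (a) whose state it has not scanned. Add the weight of the hit to the account of that state. Whenever an account is at least $\beta$, subtract $\beta$ and create a *mark* at the state. Thus
$$W\le\Lambda S+\beta n+\beta\cdot\#\text{marks}.\tag{1}$$

*Clusters.* The marks are inserted one at a time into a family of clusters. Each cluster has a *reach* $\rho\ge1$. Inserting a mark at $x$ in call $k$ takes three steps.

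1. Create a singleton cluster of reach $1$.
2. While two clusters of reaches $\rho\le\rho'$ contain marks at distance at most $\rho$, merge them into one cluster of reach $\rho'+\rho/2$.
3. Let $\rho$ be the reach of the cluster that now contains the new mark. We call $\rho$ the reach of this mark. If $\rho\ge\log n$, or if more than $K$ states of $F_k$ are within distance $\rho$ of $x$, then *discard* the cluster and all its marks permanently.

When a call ends, restore the clusters that existed at its start, omitting discarded ones. This is well defined, because each of them either was discarded whole or is still contained in a current cluster.

By induction on merges, the marks of a cluster $C$ of reach $\rho$ lie on a connected subgraph of $\Gamma$ with
$$\text{at most }2(|C|-\rho)\text{ edges}.\tag{2}$$

Let $R$ be the number of marks that are ever discarded. The first of our two main lemmas says that the other marks can be charged to unfinished states.

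**Lemma 4.3 (charging).** $\mathbb E[\#\text{marks}]=O(\mathbb E R+n\lambda)$.

The second says that discarded marks are rare. All marks of a cluster come from nested calls, so naming one call and the subgraph in (2) predicts all the corresponding hits. This description is shorter than the surprise that those hits caused.

**Lemma 4.4 (compression).** $\beta\,\mathbb E R=O(m+n\lambda)$.

*Proof of Thm. 3.2.* By (1) and Lemmas 4.1, 4.3 and 4.4, we have $\mathbb E W=O(m+n\lambda D)$. Lemma 4.2 gives the same bound for the entropy of the answers. The number of hits of rule (a) is at most $W/2$, and Lemma 4.1(4) bounds the other hits.

Lemma 3.6 therefore gives a simulation with $O(m+n\lambda D)$ expected queries. It returns $\pi$ only when actual comparisons show that no state is pending. By Lemma 2.3 it is never wrong, even outside the support of the prior. Apply Lemma 3.5, and note that $D=O(\log(2+m/n))$. ∎

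## 5 Conclusion and Future Work

Expansiveness gives more than the correctness of Dijkstra's algorithm. Except on very sparse systems, it allows the greatest fixed point to be found with a number of queries proportional to the size of the system.

Three questions remain open. First, for $m=O(n)$ a factor $\log\log n$ separates our bound from linear. Second, the minimax argument gives a randomized algorithm, and we have no deterministic version. Third, our algorithm uses conditional probabilities that we cannot compute efficiently, so we obtain no new bound on running time.

## A Proofs for §2

*Proof of Lemma 2.2.* If $m\ge n\log n$, Knuth's algorithm with a Fibonacci heap already uses $O(m)$ queries [7, 12].

Otherwise put $d=\lceil m/n\rceil+2$. Extend each state $y$ by a chain of copies, each computed from its predecessor by an identity transition. Distribute the occurrences of $y$ in supports over this chain, at most $d-1$ to each member. This adds at most $m/(d-1)\le n$ states and as many transitions. It preserves expansiveness and the fixed points on the original states. ∎

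*Proof of Lemma 2.3.* We first recall Knuth's description of $v$. List the states greedily while defining a valuation $u$. A *candidate* for an unlisted state $x$ is either $\xi$, if $x$ is a target, or $f_a(u)$ for a transition $a$ of $x$ whose support is listed. While some candidate is less than $\top$, list a state with the least candidate and give it that value. Give $\top$ to the remaining states.

By expansiveness the listed values are nondecreasing. By monotonicity and induction, $v\sqsubseteq u$.

We also have $u\sqsubseteq\Phi(u)$. Indeed, $u(x)\sqsubseteq\xi$ for a target $x$. For a transition $a$ of $x$, either $f_a(u)$ was a candidate for $x$, or some $y\in\theta(a)$ satisfies $u(x)\sqsubseteq u(y)\sqsubseteq f_a(u)$. By the Knaster–Tarski theorem, $u=v$.

Scans preserve $v\sqsubseteq\ell\sqsubseteq\pi$. They also preserve $\ell(z)\sqsubseteq f_a(\pi)$ for each transition $a$ of $z$.

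(1) For a ripe state, $\ell(x)=v(x)$, so the claim follows from the definition of $V(B)$.

(2) Let $x\in V(B)$ not be ripe. Then $v(x)\sqsubset\ell(x)$, so $v(x)$ is strictly less than the value of $B$. Moreover, $x$ was listed through a transition $a$ with $f_a(v)=v(x)$.

If all of $\theta(a)$ were finished, we would have $\ell(x)\sqsubseteq v(x)$. So some $y\in\theta(a)$ is unfinished. It was listed before $x$, so $v(y)\sqsubseteq v(x)$ and $y\in V(B)$. Repeat with $y$.

(3) A state whose value $v(x)$ is strictly less than that of $B$ stays in $V(B)$ until it is finished. Any other member of $V(B)$ is ripe and keeps its label until it is finished. An unfinished state outside $V(B)$ can receive only labels that are younger than $B$ and of no smaller value, so it stays outside. Monotonicity in $B$ is immediate. ∎

*Proof of Lemma 2.5.* Let $C$ be the union of the components that meet $Q$. We show that the heap always lies in $C$ and contains all ripe states of $C$. This holds initially.

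Let $x$ be the minimum of the heap. Lemma 2.3 gives a ripe $z\in C$ with
$$v(x)\sqsubseteq\ell(x)\sqsubseteq\ell(z)=v(z)\sqsubseteq v(x).$$
So the scan finishes $x$. A state that now receives a label below $B$ is in $V(B)$ and is adjacent to $x$, so it lies in $C$. A state of $C$ that becomes ripe receives such a label. The invariant is thus preserved. If the heap is empty, $C$ has no ripe state, and all of $C$ is finished by Lemma 2.3(2).

For the cost, a Fibonacci heap uses $O(1)$ amortized comparisons per insertion or decrease, and $O(\log(|Q|+kd))$ per extraction. Finally, $\log(|Q|+kd)=O(\lambda+|Q|/k)$. ∎

## B Proofs for §3

*Proof of Lemma 3.5.* Consider the deterministic decision trees that make at most $4b$ queries, may give up, and are never wrong on an expansive instance. There are finitely many. So the instances fall into finitely many classes, according to which trees succeed on them.

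By the hypothesis and Markov's inequality, for each distribution on these classes some tree succeeds with probability at least $1/2$. By the minimax theorem, some distribution on trees succeeds with probability at least $1/2$ on every instance. Run independently chosen trees until one succeeds. ∎

*Proof of Lemma 3.6.* Fix the random choices of the algorithm.

*Pivots.* The simulator keeps a sorted list of *pivots*. It contains a sentinel below all labels, the bound $\top$, all bounds used so far, and some auxiliary labels. Each label has a *floor*, which is a pivot known to be at most that label. A label is *placed* if it is also known to precede the pivot after its floor.

A new bound is inserted by binary search. It is then compared with the placed labels in its gap, so these remain placed. Whenever a gap holds more than $2\lceil\log n\rceil$ placed labels, their median becomes an auxiliary pivot. There are $O(N/\log n)$ auxiliary pivots, and all this maintenance takes $O(N+M\log n)$ comparisons.

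*Answering a test.* Suppose a label $a$ is tested against $B$. If $a$ is placed or its floor is at least $B$, the answer is known. Otherwise compare $a$ with $B$. At most $c$ of these comparisons are hits. After any other, raise the floor to $B$ and perform a *boost*, defined next.

Let $\alpha(a)$ be the highest bound against which $a$ is ever tested negatively in the entire run. Let $T_0<T_1<\cdots$ be the current pivots, and define $i$ by $T_i\le\alpha(a)<T_{i+1}$. Let $\mu$ be a median of $i$, conditioned on everything the simulator has seen. A boost compares $a$ with $T_\mu$ and $T_{\mu+1}$. There are three outcomes.

1. $a<T_\mu$. This implies $i<\mu$.
2. $T_\mu\le a<T_{\mu+1}$. Then $a$ becomes placed and is never boosted again.
3. $a\ge T_{\mu+1}$. Raise the floor accordingly. If $i\le\mu$, the floor now exceeds $\alpha(a)$, and $a$ is never boosted again.

So every boost is the last one for its label, or has $i>\mu$, or has outcome 1. The event $i>\mu$ has conditional probability at most $1/2$.

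*Counting outcome 1.* Let $Z$ consist of all answers of the simulated algorithm and the order of all its bounds. Then $H(Z)\le H_0+O(M\log n)$. Whenever an auxiliary pivot is created, append to $Z$ its position among all the bounds of the run. This adds $O(\log n)$ bits each time, and $O(\mathbb E N)$ bits in total. Now $i$ is determined by $Z$ and the simulator's past.

Outcome 1 confines $Z$ to an event of conditional probability at most $1/2$. Hence the information that a boost gives about $Z$ is at least the probability of outcome 1. By the chain rule, the expected number of such outcomes is at most $H_0+O(M\log n+\mathbb E N)$.

The expected number $t$ of boosts is finite, since there are at most $NM$ of them. It satisfies
$$t\le\mathbb E N+t/2+H_0+O(M\log n+\mathbb E N).$$
This proves the lemma. ∎

## C Proofs for §4

### C.1 Proof of Lemma 4.1

*Scans.* Consider an application of rule (b). In expectation, at least $|Q|/4$ states of $Q$ are below $B$. If $Q$ is closed, Lemma 2.5 shows that the search finishes at least as many states as $Q$ has below $B$. The search therefore finishes at least $|Q|/4-|Q|/8$ states in expectation.

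Each state is finished once, so $\mathbb E\sum|Q|\le8n$ over all applications of rule (b). Rule (a) tests a label at most once per call, so $\textsc{Clean}$ terminates almost surely.

The final search of a level-$3$ call starts from a set that contains every state below $B$. That set is closed, so these searches make at most $n$ scans in total. Hence $\mathbb E S\le9n$. Also $N\le n+dS$.

*Calls.* Every state scanned in call $k$ belongs to $V_k$. By induction on the level, a successful call finishes $V_k$, and the credit of any call counts distinct states of $V_k$ that it finishes.

A failed call of level $j$ has credit at least $K^{j+1}$. So good calls do not fail, and the top call is good. Each bad call that ends has finished at least $K^{j+1}$ states.

Every child of a level-$j$ call, except possibly the last, has credit at least $K^{j-1}/2$. So a call has at most $3K^2$ children. The number $c_j$ of level-$j$ calls satisfies $c_j\le c_{j+1}+2n/K^j$, with $c_L=1$. Thus $c_j\le4n/K^j+1$ and $M=O(n/K^3)$.

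*Samples.* Let $\omega_k$ be the number of states below $B_k$ at the start of call $k$. For a child of level $j$, the Chernoff bound shows that, with probability at least $1-n^{-4}$,

- $\omega_k\le2K^j$, and
- $\omega_k\ge K^j/2$ unless the child has the same bound as its parent.

A successful call has credit at least $\omega_k$, so an abort has probability at most $Mn^{-4}$. The exceptional events change each expected sum of the $\omega_k$ below by $O(1)$.

We obtain $\mathbb E\sum_k\omega_k=O(nL)$, and the contribution of level $3$ is $O(n)$. The contribution of bad calls is at most
$$\sum_j\frac n{K^{j+1}}\cdot2K^j+O(1)=O(nL/K).$$
A label created during a search is compared with the bound at once. Rule (a) therefore tests only labels older than the call, and it has at most $\omega_k$ hits in call $k$. This proves (3).

*The remaining bounds.* Let $N_k$ be the number of labels created during call $k$. At any time in that call, at most $\omega_k+N_k$ states are below $B_k$. Each label is created during at most $L$ calls, so
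$$\mathbb E\sum_k(\omega_k+N_k)=O(m\log n).$$

Each member of $F_k$ is below $B_k$ with probability more than $1/4$. Hence $\mathbb E\sum_k|F_k|=O(m\log n)$, and the contribution of level $3$ is $O(m)$.

If rule (a) tests a label in a child of $k$, then either the label was created during $k$ or its state lies in $F_k$. So rule (a) makes at most $n+3K^2\sum_k(|F_k|+N_k)$ tests. This proves (2).

The sampling rate is at most $\kappa/K^3$. The samples thus have at most
$$3K^2\cdot\frac{\kappa}{K^3}\cdot O(m\log n)=O(m/\log n)$$
hits in expectation, which proves (4). Selecting $B'$ takes linearly many comparisons in the number of hits. Lemma 2.5 bounds all other queries, which gives (1). ∎

### C.2 Proof of Lemma 4.2

Each query contributes $O(1)$ bits. The answers for a sample are determined by its list of hits, which takes $O(\log n)$ bits per hit and $O(\log n)$ further bits. By Lemma 4.1, these contributions sum to $O(m+n\lambda)$.

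A test of rule (a) with hit probability $p\le1/4$ has conditional entropy
$$h(p)\le2p\log(1/p)\le2p\min\{\log(1/p),\Lambda\}+2\cdot2^{-\Lambda}.$$
The first terms sum to $2\,\mathbb E W$ in expectation. Since $2^{-\Lambda}=K^{-3}$, the second terms sum to $O(m)$ by Lemma 4.1(2). ∎

### C.3 Proof of Lemma 4.3

Consider a mark at $x$, made in call $k$ with reach $\rho$, that is not discarded on insertion. Call a vertex of $\Gamma$ *open* if its state is in $V(B_k)$ when the $\textsc{Clean}$ of $k$ ends.

*Payments.* For an integer $0\le r<\rho/4$, let $Q_r$ be the set of states of $F_k$ within distance $r$ of $x$. This set is determined by the transcript. It contains $x$ and has at most $K$ elements. So with probability more than $1/8$ it is not closed.

In that case, a path through $V(B_k)$ joins a state of $Q_r$ to a ripe state outside $Q_r$. That ripe state is below $B_k$, so it lies in $F_k$. Its distance from $x$ therefore exceeds $r$. Following the path in $\Gamma$, we find an open vertex at distance exactly $r$ from $x$.

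For each integer $0\le r<\rho/4$ at which an open vertex exists, let the mark pay $1/\rho$ to one such vertex. The mark pays at most $1$ in total. Conditioned on the transcript, it pays at least $1/32$ in expectation.

*Receipts.* Marks that are later discarded pay at most $R$. Marks made in bad calls pay $O(n)$ in expectation, by Lemma 4.1(3), since one hit creates at most $\Lambda$ marks.

For the other marks, fix a vertex $y$ and a power of two $\rho_0<\log n$. Let $w$ and $w'$ be two such marks that pay $y$ and have reaches in $[\rho_0,2\rho_0)$, with $w$ inserted first.

The call of $w$ is good, so it finishes the state of $y$ before it ends. That state is still unfinished when $w'$ is made. Hence the call of $w$ is still in progress, and since its insertion the cluster of $w$ has changed only by merges.

After $w'$ is inserted, the clusters of $w$ and $w'$ both have reach at least $\rho_0$. Both marks are at distance less than $\rho_0/2$ from $y$. By the merging rule, the two clusters coincide. Each merge raises the larger reach by at least $1/2$, so the reach of $w'$ exceeds that of $w$ by at least $1/2$.

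There are thus at most $2\rho_0$ such marks, and together they pay $y$ at most $2$. Summing over at most $3n$ vertices and $\lambda+1$ values of $\rho_0$ gives $O(n\lambda)$.

It follows that the expected number of marks not discarded on insertion is $O(\mathbb E R+n\lambda)$. The other marks are counted by $R$. ∎

### C.4 Proof of Lemma 4.4

For each state $x$ that has a discarded mark, let $k_x$ be the call in which the last such mark was made. Let $Y$ be the random variable consisting of

- the ordered tree of calls, with each call flagged as good or bad, and
- the list of pairs $(x,k_x)$.

A test of $x$ by rule (a) in call $k$ is *covered* if $k$ is good and is equal to $k_x$ or an ancestor of it. Whether the next test is covered is determined by $Y$ and the transcript so far.

**Step 1: discarded marks come from covered hits.** Suppose that rule (a) obtains a hit on $x$ in a good call $k$, no later than the $\textsc{Clean}$ of $k_x$. The state $x$ is finished before $k$ ends, and it is pending in $k_x$. So $k$ is $k_x$ or an ancestor of it, and the hit is covered. Therefore
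$$\beta R\le W_{\rm cov}+W_{\rm bad},\tag{3}$$
where the two terms are the weights of covered hits and of hits in bad calls. By Lemma 4.1(3), $\mathbb E W_{\rm bad}=O(n)$.

**Step 2: covered hits give information about $Y$.** Condition on the transcript just before a test of rule (a), and let $p\le1/4$ be its hit probability. Let $a$ be the probability that the test is covered and is a hit. Let $f$ be the probability that it is covered and is not a hit.

The information that the answer gives about $Y$ is at least the information $I$ that it gives about the event of being covered. Write $I$ as an average of two divergences and drop the nonnegative term for the uncovered case. This gives
$$I\ \ge\ a\log\frac a{(a+f)p}+f\log\frac f{(a+f)(1-p)}\ \ge\ a\log\frac1p-(a+f).$$
The last step uses $h\le1$. Since $\log(1/p)\ge2$, we get $a\log(1/p)\le2(I+f)$.

Each label has at most one covered negative test. Indeed, if a test of $x$ in call $k$ is covered, then $x\in V_k$, because $x$ is later below $B_{k_x}\le B_k$. So $x$ is finished before $k$ ends. Until then all bounds are at most $B_k$, and a label already found not to be below $B_k$ is not tested again by rule (a).

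Summing over the tests and using the chain rule gives
$$\mathbb E W_{\rm cov}\le2H(Y)+2\,\mathbb E N.\tag{4}$$

**Step 3: $Y$ has a short description.** The flagged tree takes $O(M)$ bits. We describe the pairs $(x,k_x)$ by means of *beacons*. A beacon is a pair of a state and a call, and takes $O(\log n)$ bits.

Let $C$ be a cluster of reach $\rho$, discarded in call $k$ on the insertion of a mark at $x$. We assign to $C$ a beacon $(z,k)$ with $z$ within distance $\rho$ of $x$.

- If $\rho\ge\log n$, use $(x,k)$. This takes $O(|C|)$ bits, since $|C|\ge\rho$ by (2).
- Otherwise there are more than $K$ choices of $z$ in $F_k$, and such clusters can share beacons. Select each pair $(z,k)$ with $z\in F_k$ independently with probability $(\ln n)/K$. A given cluster is left without a choice with probability at most $1/n$. Adding one beacon for each such cluster, we see that some set of at most $\sum_k|F_k|(\ln n)/K+R/n$ beacons serves them all.

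By (2), the marks of $C$ and the state $z$ lie on a connected subgraph with at most $2|C|$ edges. After each beacon, write for each of its clusters a walk from $z$ that traverses this subgraph in at most $4|C|$ steps. Each step takes $O(D)$ bits, including delimiters.

Along the walk, flag each state $x'$ whose last discarded mark belongs to $C$, and write the level of $k_{x'}$. This determines $k_{x'}$, because every mark of $C$ was made in $k$ or one of its ancestors. Each state is flagged at most once in the whole description, so the levels take $O(n\lambda)$ bits.

By Lemma 4.1(2) and $K\ge\log^3n$, the randomly selected beacons take $O(m)$ bits in expectation. Hence, for an absolute constant $c_1$ that does not depend on $C_0$,
$$H(Y)\le c_1D\,\mathbb E R+O(m+n\lambda).\tag{5}$$

Combining (3), (4) and (5), we obtain
$$C_0D\,\mathbb E R\le2c_1D\,\mathbb E R+O(m+n\lambda).$$
The expectation is finite, since $R\le\Lambda nM$. Taking $C_0=4c_1$ gives $\beta\,\mathbb E R=O(m+n\lambda)$. ∎
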